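\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diver}{div}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathbb V}
\newcommand{\W}{\mathbb W}
\newcommand{\Db}{\mathbb D}
\newcommand{\U}{\mathcal U}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Lc}{\mathcal L}
\newcommand{\pf}{\mathfrak p}
\newcommand{\Ups}{\Upsilon_\alpha}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[A transport proof for optimal boundary mixing]{Optimal boundary mixing by two-dimensional second-grade fluids: a transport proof}
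\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A nondiffusive scalar is stirred by a second-grade fluid in a bounded, simply connected planar domain of class $C^{4,1}$. The initial velocity is in $H^3$, and the control is a tangential Navier traction in a bounded convex set of compatible data. For a cost built on the terminal $(H^1)'$ mix-norm, Kinra proved well-posedness, existence of an optimal control, directional differentiability of the state, a first-order condition and, without friction or enstrophy reward, uniqueness for large control penalty. We give a short proof of these theorems. The scalar and the generalized vorticity are treated as one transported pair, so that a single linear lemma serves the state, linearized and adjoint systems. One exact formula for the increment of the cost then gives both the first-order condition and uniqueness. The proof covers passive scalars in $L^2$ on any finite interval and active scalars in $H^1$ on a short interval independent of the control. It gives uniqueness for large penalty with any nonnegative friction coefficient and enstrophy weight.
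\end{abstract}

\maketitle

\section{Introduction}

An incompressible flow tangent to the walls of its container only rearranges a nondiffusive scalar. Progress in mixing therefore has to be measured in a norm that discounts fine scales, such as a negative Sobolev norm \cite{MMP,LTD}. On a bounded domain $\Omega$ we take
\[
 \|f\|_{(H^1(\Omega))'}^2=(f,\Lambda^{-2}f),
\]
where $\Lambda^2$ is $I-\Delta$ with the Neumann condition.

The minimization of this quantity through a Navier-slip boundary control was studied by Hu for Stokes flows \cite{Hu18,Hu20} and by Hu and Wu for Navier--Stokes flows \cite{HW}. For second-grade fluids with slip, Busuioc and Ratiu \cite{BR} proved well-posedness. Arada and Cipriano \cite{AC} derived optimality conditions for distributed controls, and Almeida, Chemetov and Cipriano \cite{ACC} proved uniqueness of the optimal distributed control for large penalty. Kinra \cite{K} joined the two subjects in the following problem.

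Let $\Omega\subset\R^2$ be bounded and simply connected, with boundary $\Gamma$ of class $C^{4,1}$, outer normal $n$ and tangent $\tau=(-n_2,n_1)$. Fix $T,\alpha,\nu>0$, $\beta\ge0$ and $\xi\in\{0,1\}$. With $\Ups(u)=u-\alpha\Delta u$ and $\Db(u)$ the symmetric gradient, the state system is
\begin{equation}\label{state}
\left\{
\begin{aligned}
 &\partial_t\theta+u\cdot\nabla\theta=0,\qquad \diver u=0 &&\text{in }\Omega,\\
 &\partial_t\Ups(u)-\nu\Delta u+\curl\Ups(u)\times u+\nabla\pi=\xi\theta e_2&&\text{in }\Omega,\\
 &u\cdot n=0,\qquad [2\nu\Db(u)n+\beta u]\cdot\tau=g\cdot\tau&&\text{on }\Gamma,\\
 &\theta(0)=\theta_0,\qquad u(0)=u_0.
\end{aligned}
\right.
\end{equation}
Here $\curl v=\partial_1v_2-\partial_2v_1$, and $q\times v=q(-v_2,v_1)$ for a scalar $q$. The scalar is passive if $\xi=0$ and active if $\xi=1$. Given $\gamma>0$ and $\zeta\ge0$, the cost of the control $g$ is
\begin{equation}\label{cost}
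 J(g)=\frac12\|\theta(T_\xi)\|_{(H^1)'}^2+\frac\gamma2\|g\|_\U^2-\frac\zeta2\int_0^{T_\xi}\|\curl u\|_{L^2}^2\,dt .
\end{equation}
The space $\U$ and the bounded admissible set $\Uad$ are recalled in Subsection~\ref{ss:control}. The horizon $T_\xi$ equals $T$ if $\xi=0$, and is a control-independent existence time if $\xi=1$.

The analysis in \cite{K} is carried out on the velocity. It uses a Stokes lifting with $H^4$ estimates and Galerkin schemes for the state, linearized and adjoint systems. Differentiability rests on $H^1$-continuity of the scalar and a nonlinear Gronwall argument. Uniqueness of the optimal control rests on $H^2$-regularity and a stability estimate for the adjoint velocity, both obtained for $\beta=\zeta=0$.

Three observations make these steps unnecessary. First, $u$ is recovered at each instant from $g$ and the generalized vorticity $q=\curl\Ups(u)$, and the pair $y=(\theta,q)$ solves a transport equation that contains neither a boundary condition nor $\partial_tg$. Second, the flow of $u$ acts boundedly on Sobolev spaces of order up to two and on their duals, so one linear lemma handles every evolution problem that occurs. Third, the difference of two states solves the linearized equation up to the single term $\delta u\cdot\nabla\delta y$. Paired with the weak adjoint state, this term is already quadratic in the difference of the controls.

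Assume that $u_0\in H^3$ is solenoidal and tangent to $\Gamma$, that $\Uad$ is nonempty, and that $\theta_0\in L^2$ if $\xi=0$ and $\theta_0\in H^1$ if $\xi=1$. We prove the following for all $\beta,\zeta\ge0$.
\begin{itemize}
\item The state system is well posed on $[0,T_\xi]$, and an optimal control exists (Theorems~\ref{th:state} and~\ref{th:exist}; compare \cite[Theorems 3.5 and 4.1]{K}).
\item The state is differentiable along feasible directions, uniformly in time. The convergence is in $L^2\times H^2$ if $\theta_0\in H^1$, and in $(H^1)'\times H^2$ otherwise (Theorem~\ref{th:diff}; compare \cite[Theorem 7.1]{K}).
\item The weak adjoint system is uniquely solvable, and every optimal control satisfies the variational inequality of \cite[Theorem 9.1]{K}. We also write this inequality as a boundary integral that involves no lifting (Lemma~\ref{le:adj} and Theorem~\ref{th:first}).
\item For large $\gamma$ the optimal control is unique, and the variational inequality is also sufficient (Theorem~\ref{th:unique}; compare \cite[Theorem 10.4]{K}).
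\end{itemize}
In \cite{K} the last three items rely on $\theta_0\in H^1$, and uniqueness for $\beta>0$ or $\zeta>0$ is left open. We use no result of \cite{K}. The auxiliary regularity estimates listed above are bypassed and are not reproved.

Several of our tools have a long history. The role of $q$ goes back to Cioranescu and Ouazar \cite{CO}. The splitting into an elliptic problem and a transport equation appears in \cite{GS,GiS}. Contracting in a weak norm on a ball of a strong norm is a device associated with Kato \cite{Kato}, and You and Zang \cite{YZ} apply it to the vorticity form of the no-slip second-grade equations. The boundary identity \eqref{bdry} is that of \cite[Lemma 2.1]{CMR}. Increment formulas for the cost are classical in control theory; see \cite{Roz} and, for recent work, \cite{PS}. The closest antecedent of our uniqueness proof is \cite[Theorem 3.3]{ACC}, where a difference of states is paired with the $H^2$ adjoint states of two minimizers. We use a single adjoint velocity, in $H^1$.

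Section~\ref{s:form} contains the setting and the linear theory. Sections~\ref{s:state} and~\ref{s:exist} treat the state system and the existence of a minimizer, and Section~\ref{s:lin} treats differentiability. The adjoint system is solved in Section~\ref{s:adj}. The first-order condition and uniqueness follow in Sections~\ref{s:first} and~\ref{s:unique}, which do not depend on Section~\ref{s:lin}.

\section{Mathematical formulation}\label{s:form}

\subsection{Function spaces}
Spaces are taken over $\Omega$ unless otherwise indicated. The products in $L^2(\Omega)$ and $L^2(\Gamma)$ are $(\cdot,\cdot)$ and $(\cdot,\cdot)_\Gamma$, and $\la\cdot,\cdot\ra$ denotes the dualities extending $(\cdot,\cdot)$. We write $L^p_tX$, $H^1_tX$ and $C_tX$ for spaces of $X$-valued functions on the time interval under discussion. Put
\begin{gather*}
 \V^s=\{v\in H^s:\diver v=0,\ v\cdot n|_\Gamma=0\},\qquad
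 \V^s(\Gamma)=\{g\in H^s(\Gamma):g\cdot n=0\},\\
 \Psi=H^2\cap H^1_0,\qquad \nabla^\perp=(\partial_2,-\partial_1),\qquad \mu=\nu/\alpha .
\end{gather*}
For $v,w\in\V^2$ and $\phi\in\V^1$ define
\begin{gather*}
 Qv=\curl\Ups(v),\qquad Nv=\bigl([2\nu\Db(v)n+\beta v]\cdot\tau\bigr)\tau,\\
 a(v,\phi)=2\nu(\Db(v),\Db(\phi))+\beta(v,\phi)_\Gamma,\qquad
 (v,\phi)_V=(v,\phi)+\mu^{-1}a(v,\phi),\\
 c(v,w,\phi)=(\Ups(v),\phi\cdot\nabla w-w\cdot\nabla\phi).
\end{gather*}
The forms $a$ and $(\cdot,\cdot)_V$ are also defined for $v\in\V^1$. The form $c$ is the weak version of $(Qv\times w,\phi)$.

Apart from Sobolev embeddings, traces and basic functional analysis, we use three textbook facts.
\begin{itemize}
\item[(F1)] Korn's inequality $\|v\|_{H^1}\le C(\|v\|_{L^2}+\|\Db(v)\|_{L^2})$ holds \cite[Chapter III]{DL}. Thus $(\cdot,\cdot)_V$ is an equivalent inner product on $\V^1$.
\item[(F2)] The map $\nabla^\perp:\Psi\to\V^1$ is an isomorphism, since $\Omega$ is simply connected \cite[Section I.3.1]{GR}.
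\item[(F3)] For $\lambda\ge0$ and $k=1,\dots,4$, the map $f\mapsto(\lambda f-\Delta f,f|_\Gamma)$ is an isomorphism from $H^k$ onto $H^{k-2}\times H^{k-1/2}(\Gamma)$. Also, $\Lambda^{-2}:L^2\to H^2$ is bounded \cite[Sections 2.4--2.5]{Gr}.
\end{itemize}

Fix $m\in\{0,1\}$ with $m\ge\xi$. It will be the regularity of $\theta_0$, and the reader may take $m=1$ at first. We work with pairs of scalar functions in the spaces
\[
 X_1=H^m\times L^2,\qquad Z_0=H^{1-m}\times H^1_0,\qquad Z_1=H^{2-m}\times\Psi,\qquad X_0=Z_0'.
\]
Thus $Z_1\subset X_1\subset X_0\subset Z_1'$, and $X_0=L^2\times H^{-1}$ when $m=1$.

Let $w\in\V^2\subset L^\infty\cap W^{1,4}$. Since $H^1\subset L^4$, we have $\|w\cdot\nabla\psi\|_{H^1}\le C\|w\|_{H^2}\|\psi\|_{H^2}$. If $\psi\in\Psi$, then $w\cdot\nabla\psi\in H^1_0$, because on $\Gamma$ the field $w$ is tangent and $\nabla\psi$ is normal. So $w\cdot\nabla$ maps $Z_1$ into $Z_0$, and we define it from $X_0$ to $Z_1'$ by
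\begin{equation}\label{skew}
 \la w\cdot\nabla y,p\ra=-\la y,w\cdot\nabla p\ra .
\end{equation}
On $H^1$ functions this agrees with the usual meaning. H\"older's inequality gives
\begin{equation}\label{prod}
 \|w\cdot\nabla p\|_{Z_0}\le C\|w\|_{H^2}\|p\|_{Z_1},\qquad
 \|w\cdot\nabla y\|_{X_0}\le C\|w\|_{H^2}\|y\|_{X_1}.
\end{equation}

\subsection{Control problem}\label{ss:control}
As in \cite{K}, let
\[
 \U=\{g\in L^2(0,T;\V^{5/2}(\Gamma)):\partial_tg\in L^2(0,T;\V^{3/2}(\Gamma))\},
\]
with Hilbert norm $\|g\|_\U^2=\|g\|_{L^2_tH^{5/2}(\Gamma)}^2+\|\partial_tg\|_{L^2_tH^{3/2}(\Gamma)}^2$. Our standing assumptions are
\begin{equation}\label{standing}
 \theta_0\in H^m,\qquad u_0\in\V^3,\qquad
 \Uad:=\{g\in\U:\|g\|_\U\le M,\ g(0)=Nu_0\}\ne\emptyset,
\end{equation}
where $M>0$ is fixed. The problem is to minimize \eqref{cost} over $\Uad$. This set is closed, bounded and convex. The space $\U$ embeds continuously in $C_tH^{3/2}(\Gamma)$ and, by the Arzel\`a--Ascoli theorem, compactly in $C_tH^{1/2}(\Gamma)$.

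\subsection{Auxiliary results}
The first lemma translates weak formulations into statements about $Q$ and $N$.

\begin{lemma}\label{le:id}
Let $v,w\in\V^2$, $\psi\in\Psi$ and $\phi=\nabla^\perp\psi$. Then
\begin{align}
 a(v,\phi)&=-\nu\la\Delta\curl v,\psi\ra+(Nv,\phi)_\Gamma,\label{id:a}\\
 (v,\phi)_V&=\la Qv,\psi\ra+\mu^{-1}(Nv,\phi)_\Gamma,\label{id:V}\\
 c(v,w,\phi)&=-\la Qv,w\cdot\nabla\psi\ra.\label{id:c}
\end{align}
\end{lemma}

\begin{proof}
By the definition of distributional derivatives,
\begin{equation}\label{id:curl}
 (f,\nabla^\perp\varphi)=\la\curl f,\varphi\ra\qquad(f\in L^2,\ \varphi\in H^1_0).
\end{equation}
Green's formula gives $a(v,\phi)=-\nu(\Delta v,\phi)+(Nv,\phi)_\Gamma$, whence \eqref{id:a} and \eqref{id:V}. Since $\diver w=0$, we have $\nabla^\perp(w\cdot\nabla\psi)=w\cdot\nabla\phi-\phi\cdot\nabla w$. So \eqref{id:c} is \eqref{id:curl} with $f=\Ups(v)$ and $\varphi=w\cdot\nabla\psi$.
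\end{proof}

\begin{lemma}[Recovery of the velocity]\label{le:K}
For $j=0,1$, the map $v\mapsto(Qv,Nv)$ is an isomorphism from $\V^{2+j}$ onto $H^{j-1}\times\V^{j+1/2}(\Gamma)$. We denote its inverse by $K$.
\end{lemma}

\begin{proof}
By (F2) and (F3), the map $v\mapsto\omega=\curl v$ is an isomorphism from $\V^{2+j}$ onto $H^{1+j}$. By (F3) again, $v\mapsto(\omega-\alpha\Delta\omega,\ \nu\omega|_\Gamma\,\tau)$ is an isomorphism between the spaces in the statement. Its first component is $Qv$.

Write $\partial_\tau n=\kappa\tau$, so that $\kappa\in C^{2,1}(\Gamma)$. On $\Gamma$ we have $2\Db(v)n\cdot\tau=\omega+2\,\partial_\tau v\cdot n$. Differentiating $v\cdot n=0$ along $\Gamma$ gives $\partial_\tau v\cdot n=-\kappa\,v\cdot\tau$. Hence
\begin{equation}\label{bdry}
 Nv=\nu\omega\,\tau+(\beta-2\nu\kappa)\,v\qquad\text{on }\Gamma .
\end{equation}
The last term defines a compact map from $\V^{2+j}$ to $\V^{j+1/2}(\Gamma)$. So $(Q,N)$ is a compact perturbation of an isomorphism. It is injective, because $Qv=0$ and $Nv=0$ imply $(v,v)_V=0$ by \eqref{id:V}. The Fredholm alternative finishes the proof.
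\end{proof}

\subsection{The linear transport equation}
Let $0<T_*\le T$, and let $u$ satisfy
\begin{equation}\label{drift}
 u\in C([0,T_*];\V^2),\qquad \sup_t\|u(t)\|_{H^3}\le R .
\end{equation}
Set $D_u=\partial_t+u\cdot\nabla$ and
\[
 \Y=L^\infty_tX_0\cap H^1_tZ_1',\qquad \Pc=L^\infty_tZ_1\cap H^1_tZ_0 .
\]

\begin{lemma}\label{le:T}
Assume \eqref{drift}.
\begin{enumerate}
\item[(i)] For $y\in\Y$, $p\in\Pc$ and $t\le T_*$,
\[
 \la y(t),p(t)\ra-\la y(0),p(0)\ra=\int_0^t\bigl(\la D_uy,p\ra+\la y,D_up\ra\bigr)\,ds .
\]
\item[(ii)] Let $X$ be $X_0$, $X_1$ or $Z_1$. Let $B(t)$ be a strongly measurable family of linear operators on $X$ with norms at most $b$, and let $f\in L^\infty_tX$ and $y_0\in X$. Then the problem
\[
 D_uy=By+f,\qquad y(0)=y_0,
\]
has exactly one solution in $\Y\cap L^\infty_tX$. With $C=C(\Omega,T,R,b)$, it satisfies
\begin{equation}\label{est}
 \|y(t)\|_X\le C\Bigl(\|y_0\|_X+\int_0^t\|f\|_X\,ds\Bigr)\qquad\text{for all }t .
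\end{equation}
The same holds backward from $T_*$. If $X=Z_1$, then $y\in\Pc$. If $X=X_1$, then $\partial_ty\in L^\infty_tX_0$.
\item[(iii)] If $B=0$ and $X=X_1$, then \eqref{est} holds for each component separately, with $C=1$ for the second.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Mollifying in time gives $\frac d{dt}\la y,p\ra=\la\partial_ty,p\ra+\la y,\partial_tp\ra$ in distributions. The pairing is continuous on $[0,T_*]$, since $y$ is weakly continuous in $X_0$ and $p\in C_tZ_0$. Now integrate and use \eqref{skew}.

(ii) Extend $u$ to $\R^2$ by an operator bounded on $H^2$ and $H^3$. By interpolation, $u$ is continuous in time with values in $H^{5/2}\subset W^{2,4}\subset C^1_b$. Let $\Phi=\Phi_{s,t}(x)$ solve $\partial_s\Phi=u(s,\Phi)$ with $\Phi_{t,t}(x)=x$. This flow is $C^1$ in all variables. Since $u$ is solenoidal in $\Omega$ and tangent to $\Gamma$, each $\Phi_{s,t}$ is an area-preserving diffeomorphism of $\overline\Omega$. Differentiation in $x$ gives
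\[
 |\partial_s\nabla\Phi|\le CR|\nabla\Phi|,\qquad
 |\partial_s\nabla^2\Phi|\le CR|\nabla^2\Phi|+C\,|(\nabla^2u)\circ\Phi|\,|\nabla\Phi|^2 .
\]
The first inequality bounds the gradients of $\Phi_{s,t}$ and of its inverse $\Phi_{t,s}$. Gronwall's lemma and a change of variables then yield
\[
 \|\nabla\Phi\|_{L^\infty}+\|\nabla^2\Phi\|_{L^4}\le C(\Omega,T,R).
\]
To justify the second differentiation, perform it for spatial mollifications of $u$. Their flows obey the same bounds and converge uniformly.

Put $S(t,s)\varphi=\varphi\circ\Phi_{s,t}$. This operator is unitary on $L^2$, with adjoint $S(s,t)$, and it preserves zero boundary values. By the chain rule it is uniformly bounded on $H^1$ and $H^2$; the only term containing $\nabla^2\Phi$ is at most $C\|\nabla\varphi\|_{L^4}\|\nabla^2\Phi\|_{L^4}$. Hence $S(t,s)$ is uniformly bounded on $X_1$, $Z_0$ and $Z_1$, and by duality on $X_0$. It is strongly continuous in $(t,s)$ on $L^2$, hence weakly continuous and measurable on each of these separable spaces. Consider
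\begin{equation}\label{duhamel}
 y(t)=S(t,0)y_0+\int_0^tS(t,s)f(s)\,ds .
\end{equation}
For $C^1$ data this is a classical solution of $D_uy=f$. Such data are dense in $X_0\times L^2_tX_0$. By the bounds on $S$ and \eqref{skew}--\eqref{prod}, formula \eqref{duhamel} therefore gives a solution in $\Y$ for all data in that space.

It is the only one. Indeed, for $p_0\in Z_1$ the function $p=S(\cdot,t)p_0$ is bounded in $Z_1$ and solves $D_up=0$, so $p\in\Pc$ by \eqref{prod}. If $y\in\Y$, $D_uy=0$ and $y(0)=0$, then (i) gives $\la y(t),p_0\ra=0$.

The problem in (ii) is thus equivalent to \eqref{duhamel} with $By+f$ in place of $f$. This is a linear Volterra equation in $L^\infty_tX$. Successive approximation solves it, and Gronwall's lemma gives \eqref{est} and uniqueness. The claims about $\partial_ty$ follow from the equation and \eqref{prod}. For the backward problem, reverse time and replace $u$ by $-u$.

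(iii) This is read off from \eqref{duhamel}.
\end{proof}

\section{Well-posedness of the state system}\label{s:state}

We use the notion of solution of \cite[Theorem 3.5]{K}.

\begin{definition}\label{def}
Let $g\in\Uad$. A \emph{solution} of \eqref{state} on $[0,T_*]$ is a pair $(\theta,u)\in L^\infty_t(H^m\times\V^3)$ with $\partial_t\theta\in L^\infty_t(H^{1-m})'$ and $\partial_tu\in L^2_t\V^1$, such that $(\theta,u)(0)=(\theta_0,u_0)$, $D_u\theta=0$ in $(H^{1-m})'$, and
\begin{equation}\label{weak}
 (\partial_tu,\phi)_V+a(u,\phi)+c(u,u,\phi)=\xi(\theta e_2,\phi)+(g+\mu^{-1}\partial_tg,\phi)_\Gamma
\end{equation}
for all $\phi\in\V^1$ and almost every $t$.
\end{definition}

By interpolation, the velocity of a solution satisfies \eqref{drift} for some $R$. Define the linear map
\[
 F(\theta,v)=\bigl(0,\ \xi\partial_1\theta+\nu\Delta\curl v\bigr).
\]
Since $m=1$ whenever $\xi=1$,
\begin{equation}\label{F}
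 \|F(\theta,v)\|_{X_j}\le C\bigl(\xi\|\theta\|_{H^j}+\|v\|_{H^{2+j}}\bigr),\qquad j=0,1.
\end{equation}

\begin{lemma}\label{le:equiv}
A pair $(\theta,u)$ is a solution if and only if $u$ satisfies \eqref{drift} for some $R$ and there is $q$ such that $y=(\theta,q)\in\Y\cap L^\infty_tX_1$ and
\begin{equation}\label{vort}
 D_uy=F(\theta,u),\qquad y(0)=(\theta_0,Qu_0),\qquad u=K(q,g).
\end{equation}
\end{lemma}

\begin{proof}
Put $q=Qu$ and $\phi=\nabla^\perp\psi$. By (F2) and Lemma~\ref{le:id}, equation \eqref{weak} says that for every $\psi\in\Psi$, in distributions in time,
\begin{equation}\label{split}
 \la D_uq-\xi\partial_1\theta-\nu\Delta\curl u,\psi\ra+\Bigl(1+\mu^{-1}\frac d{dt}\Bigr)(Nu-g,\phi)_\Gamma=0 .
\end{equation}
If \eqref{vort} holds, both terms vanish. Moreover $u(0)=K(Qu_0,Nu_0)=u_0$ and $\partial_ty\in L^\infty_tX_0$, so $\partial_tu=K(\partial_tq,\partial_tg)\in L^2_t\V^2$.

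Conversely, let $(\theta,u)$ be a solution. Taking $\psi\in C_c^\infty(\Omega)$ shows that $q$ solves its equation in \eqref{vort} in distributions. The equation then holds in $H^{-1}$, because all terms other than $\partial_tq$ lie in $L^\infty_tH^{-1}$. So the second term of \eqref{split} vanishes for every $\psi\in\Psi$. Since $Nu_0=g(0)$, this ordinary differential equation gives $(Nu-g,\phi)_\Gamma=0$ for all $\phi\in\V^1$. Formula \eqref{id:V}, applied to $v=\phi=u-K(q,g)$, now yields $u=K(q,g)$.
\end{proof}

\begin{theorem}[Well-posedness and stability]\label{th:state}
Assume \eqref{standing}.
\begin{enumerate}
\item[(i)] There are $T_\xi\in(0,T]$ and $R>0$, with $T_\xi=T$ if $\xi=0$, such that every $g\in\Uad$ has a solution on $[0,T_\xi]$ with
\begin{equation}\label{R}
 \|\theta\|_{L^\infty_tH^m}+\|u\|_{L^\infty_tH^3}\le R .
\end{equation}
They depend only on $\Omega,T,\alpha,\nu,\beta,\xi,M$, $\|\theta_0\|_{H^m}$ and $\|u_0\|_{H^3}$.
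\item[(ii)] On any interval $[0,T_*]$ and for any $R$, two solutions that satisfy \eqref{R} and correspond to $g,\tilde g\in\Uad$ obey
\begin{equation}\label{lip}
 \|\tilde y-y\|_{C_tX_0}+\|\tilde u-u\|_{C_tH^2}\le C_R\|\tilde g-g\|_{C_tH^{1/2}(\Gamma)},
\end{equation}
where $y=(\theta,Qu)$ and $\tilde y=(\tilde\theta,Q\tilde u)$. In particular, solutions are unique.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: Differences.} For any $u$ as in \eqref{drift}, Lemma~\ref{le:T} and \eqref{F} give a unique $y=(\theta,q)\in\Y\cap L^\infty_tX_1$ that satisfies the first two relations in \eqref{vort}. Its norm is bounded in terms of $R$ and the data. Let $\tilde u$ be a second such field, and let $\delta$ denote differences, so that $\delta u=\tilde u-u$. Then $\delta y(0)=0$ and
\begin{equation}\label{diff}
 D_{\tilde u}\,\delta y=F(\delta\theta,\delta u)-\delta u\cdot\nabla y .
\end{equation}
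Apply \eqref{est} in $X_0$, with $F(\delta\theta,0)$ as the term $B\,\delta y$. By \eqref{prod} and \eqref{F},
\begin{equation}\label{key}
 \|\delta y(t)\|_{X_0}\le C_R\int_0^t\|\delta u\|_{H^2}\,ds .
\end{equation}
For two solutions, Lemma~\ref{le:K} also gives $\|\delta u\|_{H^2}\le C(\|\delta y\|_{X_0}+\|\delta g\|_{H^{1/2}(\Gamma)})$. Gronwall's lemma proves (ii).

\emph{Step 2: Existence.} With $q$ as in Step 1, put $\mathcal Su=K(q,g)\in C_t\V^2$. By Lemma~\ref{le:equiv}, a fixed point of $\mathcal S$ gives a solution. Lemmas~\ref{le:K} and~\ref{le:T}(iii) yield
\[
 \|\mathcal Su(t)\|_{H^3}\le C_0\Bigl(1+\int_0^t\|u\|_{H^3}\,ds+\xi\int_0^t\|\theta\|_{H^m}\,ds\Bigr),
\]
with $C_0$ independent of $u$, $R$ and $g\in\Uad$. The set
\[
 E=\{u\in C([0,T_*];\V^2):\|u(t)\|_{H^3}\le2C_0e^{C_0t}\text{ for all }t\}
\]
is closed in $C_t\V^2$, by weak lower semicontinuity. For $u\in E$, Lemma~\ref{le:T}(iii) gives $\|\theta(t)\|_{H^m}\le C_1\|\theta_0\|_{H^m}$, with $C_1=C_1(\Omega,T,C_0)$. Therefore
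\[
 \|\mathcal Su(t)\|_{H^3}\le2C_0e^{C_0t}-C_0+\xi\,C_0C_1T_*\|\theta_0\|_{H^m}.
\]
Let $T_\xi$ be the largest $T_*\le T$ with $\xi C_1T_*\|\theta_0\|_{H^m}\le1$. For this horizon $\mathcal S$ maps $E$ into itself. By \eqref{key},
\[
 \|\mathcal S\tilde u(t)-\mathcal Su(t)\|_{H^2}\le C\int_0^t\|\tilde u-u\|_{H^2}\,ds\qquad(u,\tilde u\in E).
\]
Thus $\mathcal S^k$ has Lipschitz constant at most $(CT)^k/k!$, and $\mathcal S$ has a fixed point. This proves (i).
\end{proof}

From now on, $T_\xi$ may be \emph{any} horizon on which all admissible controls have solutions with a common bound \eqref{R}. In particular, the horizon chosen in \cite{K} is allowed. Constants may depend on $\Omega,T,\alpha,\nu,\beta,\zeta,M$ and $R$, but not on $\gamma$ or on the admissible controls involved.

\section{Existence of an optimal solution}\label{s:exist}

\begin{theorem}\label{th:exist}
Under \eqref{standing}, the functional $J$ attains its minimum on $\Uad$.
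\end{theorem}

\begin{proof}
A minimizing sequence has a subsequence that converges weakly in $\U$ to some $g^*\in\Uad$. This subsequence converges strongly in $C_tH^{1/2}(\Gamma)$. By \eqref{lip}, the first and third terms of \eqref{cost} converge to their values at $g^*$. The second term is weakly lower semicontinuous, so $g^*$ is a minimizer.
\end{proof}

\section{Linearized state equation and directional differentiability}\label{s:lin}

Fix $g\in\Uad$, with state $(\theta,u)$ and $y=(\theta,q)$. Let $h\in\U$ with $h(0)=0$. The linearized system asks for
\[
 \rho\in L^\infty_t(H^{1-m})'\cap H^1_t(H^{2-m})',\qquad z\in L^\infty_t\V^2\cap H^1_t\V^1,
\]
vanishing at $t=0$, such that $Nz=h$ and, for all $\phi\in\V^1$,
\begin{equation}\label{lin}
\left\{
\begin{aligned}
 &D_u\rho+z\cdot\nabla\theta=0,\\
 &(\partial_tz,\phi)_V+a(z,\phi)+c(z,u,\phi)+c(u,z,\phi)=\xi(\rho e_2,\phi)+(h+\mu^{-1}\partial_th,\phi)_\Gamma .
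\end{aligned}
\right.
\end{equation}

\begin{theorem}[Directional differentiability]\label{th:diff}
Under \eqref{standing}, system \eqref{lin} has exactly one solution. Suppose that $g+rh\in\Uad$ for small $r>0$, and let $(\theta_r,u_r)$ be the corresponding state. Then, as $r\downarrow0$,
\[
 \frac{\theta_r-\theta}r\to\rho\ \text{ in }C([0,T_\xi];(H^{1-m})'),\qquad
 \frac{u_r-u}r\to z\ \text{ in }C([0,T_\xi];H^2).
\]
In particular, the first limit holds in $C([0,T_\xi];L^2)$ if $\theta_0\in H^1$.
\end{theorem}

\begin{proof}
Put $\eta=(\rho,Qz)$, so that $z=K(\eta_2,h)$. By \eqref{id:V} and (F2), $z\in H^1_t\V^1$ if and only if $Qz\in H^1_t\Psi'$. By Lemma~\ref{le:id}, system \eqref{lin} is therefore equivalent to $\eta\in\Y$, $\eta(0)=0$ and
\[
 D_u\eta=F(\rho,z)-z\cdot\nabla y=:B\eta+f .
\]
Here we have substituted $z=K(\eta_2,0)+K(0,h)$, and $f$ collects the terms containing $h$. By \eqref{prod}, \eqref{F} and Lemma~\ref{le:K}, the operators $B(t)$ are uniformly bounded on $X_0$ and $f\in L^\infty_tX_0$. Lemma~\ref{le:T} gives existence and uniqueness.

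By \eqref{diff}, the quotient $\eta_r=(y_r-y)/r$ solves the same equation with a different drift:
\[
 D_{u_r}\eta_r=B\eta_r+f,\qquad\eta_r(0)=0 .
\]
Given $\varepsilon>0$, choose $\hat f\in L^\infty_tX_1$ within $\varepsilon$ of $B\eta+f$ in $L^1_tX_0$. Let $D_u\hat\eta=\hat f$ with $\hat\eta(0)=0$. By \eqref{est}, $\hat\eta\in L^\infty_tX_1$ and $\sup_t\|\hat\eta-\eta\|_{X_0}\le C\varepsilon$. Moreover,
\[
 D_{u_r}(\eta_r-\hat\eta)=B(\eta_r-\hat\eta)+\bigl[B(\hat\eta-\eta)+(B\eta+f-\hat f)\bigr]-(u_r-u)\cdot\nabla\hat\eta .
\]
In $L^1_tX_0$ the bracket has norm at most $C\varepsilon$. For fixed $\varepsilon$, the last term is $O(r)$ by \eqref{prod} and \eqref{lip}. Hence \eqref{est} gives
\[
 \limsup_{r\downarrow0}\,\sup_t\|\eta_r-\eta\|_{X_0}\le C\varepsilon .
\]
Let $\varepsilon\to0$. The functions $\eta_r$ are continuous in $X_0$, so the limit holds in $C_tX_0$. Finally, $(u_r-u)/r-z=K((\eta_r-\eta)_2,0)$, and Lemma~\ref{le:K} applies.
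\end{proof}

\section{Adjoint system}\label{s:adj}

Fix $g\in\Uad$, with state $(\theta,u)$ and $y=(\theta,q)$. Let $\W=\{\phi\in\V^2:N\phi=0\}$, and define $\mathcal M\pf\in\W'$ by $\mathcal M\pf=(\pf,\cdot)_V$. The adjoint system of \cite[Section 8]{K} is
\begin{equation}\label{adj}
\left\{
\begin{aligned}
 &-D_u\varrho=\xi\,\pf\cdot e_2,\qquad\varrho(T_\xi)=\Lambda^{-2}\theta(T_\xi),\qquad\pf(T_\xi)=0,\\
 &-\frac d{dt}(\pf,\phi)_V+a(\pf,\phi)+c(u,\phi,\pf)+c(\phi,u,\pf)=(\theta\nabla\varrho,\phi)-\zeta(\curl u,\curl\phi),
\end{aligned}
\right.
\end{equation}
for all $\phi\in\W$. We seek $(\varrho,\pf)\in L^\infty_t(H^{2-m}\times\V^1)$ with $\partial_t\varrho\in L^\infty_tH^{1-m}$ and $\partial_t\mathcal M\pf\in L^2_t\W'$.

\begin{lemma}\label{le:adj}
Under \eqref{standing}, system \eqref{adj} has exactly one solution. If $\pf=\nabla^\perp\psi$ with $\psi(t)\in\Psi$, then $p=(\varrho,\psi)$ belongs to $\Pc$ and $\|p\|_{L^\infty_tZ_1}\le C$.
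\end{lemma}

\begin{proof}
For $p=(\varrho,\psi)\in Z_1$, define $\chi=\chi(t,p)\in\Psi$ by
\begin{equation}\label{chi}
 (\nabla^\perp\chi,w)_V=(\theta\nabla\varrho+q\nabla\psi+\mu\nabla^\perp\psi,\ w)-\zeta(\curl u,\curl w)\qquad\text{for all }w\in\V^1 .
\end{equation}
Each of $\theta\nabla\varrho$ and $q\nabla\psi$ is a product of an $L^2$ function and an $H^1$ function, and $H^1\subset L^4$. So the right side is bounded by $C(1+\|p\|_{Z_1})\|w\|_{H^1}$. By (F1), (F2) and the Riesz theorem, $\chi$ is well defined and affine in $p$, with $\|\chi\|_{H^2}\le C(1+\|p\|_{Z_1})$.

By Lemma~\ref{le:K}, $\phi\mapsto\sigma=Q\phi$ is an isomorphism from $\W$ onto $H^{-1}$. By Lemma~\ref{le:id}, for $\phi\in\W$,
\begin{align*}
 (\pf,\phi)_V&=\la\sigma,\psi\ra,& a(\pf,\phi)&=\mu\la\sigma,\psi\ra-\mu(\pf,\phi),\\
 c(u,\phi,\pf)&=-(q\nabla\psi,\phi),& c(\phi,u,\pf)&=-\la\sigma,u\cdot\nabla\psi\ra,
\end{align*}
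and $(\nabla^\perp\chi,\phi)_V=\la\sigma,\chi\ra$. Thus $\partial_t\mathcal M\pf\in L^2_t\W'$ means that $\partial_t\psi\in L^2_tH^1_0$, and the second line of \eqref{adj} reads $\la\sigma,-D_u\psi+\mu\psi-\chi\ra=0$ for all $\sigma\in H^{-1}$. Since $\pf\cdot e_2=-\partial_1\psi$, the whole system is equivalent to $p\in\Pc$ and
\begin{equation}\label{adjp}
 D_up=(\xi\partial_1\psi,\ \mu\psi-\chi),\qquad p(T_\xi)=(\Lambda^{-2}\theta(T_\xi),0).
\end{equation}
The right side of the equation is a uniformly bounded affine map of $Z_1$ into itself. The terminal value is bounded in $Z_1$ by (F3). Lemma~\ref{le:T}, applied backward with $X=Z_1$, gives the result.
\end{proof}

With $\chi$ evaluated along this solution, define the tangential field
\begin{equation}\label{G}
 G=\mu^{-1}\,\nabla^\perp\chi|_\Gamma\in L^\infty_t\V^{1/2}(\Gamma).
\end{equation}

\subsection{Duality relation}
The next identity does not require its argument to solve any equation.

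\begin{lemma}[Duality]\label{le:dual}
Let $z\in L^\infty_t\V^2$, and suppose that $\eta=(\rho,Qz)\in\Y$ with $\eta(0)=0$. Put
\[
 \Lc(\rho,z)=D_u\eta+z\cdot\nabla y-F(\rho,z).
\]
Then
\begin{equation}\label{dual}
 \la\rho(T_\xi),\Lambda^{-2}\theta(T_\xi)\ra-\zeta\int_0^{T_\xi}(\curl u,\curl z)\,dt
 =\int_0^{T_\xi}\bigl[(G,Nz)_\Gamma+\la\Lc(\rho,z),p\ra\bigr]dt .
\end{equation}
\end{lemma}

\begin{proof}
Note that $\nu\Delta\curl z=\mu(\curl z-Qz)$. By \eqref{id:curl}, \eqref{skew} and \eqref{adjp},
\begin{align*}
 \la F(\rho,z),p\ra&=-\xi(\rho,\partial_1\psi)+\mu(\nabla^\perp\psi,z)-\mu\la Qz,\psi\ra,\\
 -\la z\cdot\nabla y,p\ra&=(\theta\nabla\varrho+q\nabla\psi,z),\\
 \la\eta,D_up\ra&=\xi(\rho,\partial_1\psi)+\mu\la Qz,\psi\ra-\la Qz,\chi\ra .
\end{align*}
By \eqref{chi} and then \eqref{id:V}, the sum of these three lines is
\[
 \zeta(\curl u,\curl z)+(\nabla^\perp\chi,z)_V-\la Qz,\chi\ra=\zeta(\curl u,\curl z)+(G,Nz)_\Gamma .
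\]
The sum also equals $\la D_u\eta,p\ra+\la\eta,D_up\ra-\la\Lc(\rho,z),p\ra$. Integrate in time and use Lemma~\ref{le:T}(i).
\end{proof}

\section{First-order necessary optimality conditions}\label{s:first}

For $g\in\Uad$, with $G$ given by \eqref{G}, and for $h\in\U$, set
\[
 J'(g)h=\gamma(g,h)_\U+\int_0^{T_\xi}(G,h)_\Gamma\,dt .
\]
The following estimate justifies this notation.

\begin{lemma}[Increment of the cost]\label{le:inc}
There is $\gamma_0>0$, independent of $\gamma$, such that for all $g,\tilde g\in\Uad$ and $h=\tilde g-g$,
\begin{equation}\label{inc}
 \Bigl|J(\tilde g)-J(g)-J'(g)h-\frac\gamma2\|h\|_\U^2\Bigr|\le\frac{\gamma_0}2\|h\|_\U^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{diff}, the differences of the two states satisfy $\Lc(\delta\theta,\delta u)=-\delta u\cdot\nabla\delta y$. Also $N\delta u=h$. Expand the three squares in \eqref{cost}, and apply \eqref{dual} with $(\rho,z)=(\delta\theta,\delta u)$ to the cross terms that contain the state. By \eqref{skew}, the expression inside the absolute value in \eqref{inc} equals
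\[
 \frac12\|\delta\theta(T_\xi)\|_{(H^1)'}^2-\frac\zeta2\int_0^{T_\xi}\|\curl\delta u\|_{L^2}^2\,dt+\int_0^{T_\xi}\la\delta y,\delta u\cdot\nabla p\ra\,dt .
\]
By \eqref{prod}, the last integrand is at most $C\|\delta y\|_{X_0}\|\delta u\|_{H^2}\|p\|_{Z_1}$ in absolute value. So \eqref{lip} and Lemma~\ref{le:adj} bound each of the three terms by $C\|h\|_\U^2$.
\end{proof}

To recover the formulation of \cite{K}, call $H\in H^1_t\V^3$ a \emph{lifting} of $h$ if $NH=h$ and $H(0)=0$. For such $H$ set
\begin{align*}
 \mathcal F_u(H)&=\partial_t\Ups(H)-\nu\Delta H+QH\times u+Qu\times H,\\
 \mathcal D(H)&=\int_0^{T_\xi}\bigl[\la H\cdot\nabla\theta,\varrho\ra+\zeta(\curl u,\curl H)+(\mathcal F_u(H),\pf)\bigr]dt .
\end{align*}
The lifting used in \cite{K} solves $H-\Delta H+\nabla\pi=0$ with $NH=h$. As $\Omega$ is simply connected, the first equation is equivalent to $\curl(H-\Delta H)=0$. Hence Lemma~\ref{le:K} with $\alpha=1$ shows that this lifting exists for every $h\in\U$ with $h(0)=0$.

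\begin{theorem}[First-order condition]\label{th:first}
Assume \eqref{standing}, and let $g^*$ be an optimal control. Then
\begin{equation}\label{vi}
 J'(g^*)(g-g^*)\ge0\qquad\text{for all }g\in\Uad .
\end{equation}
Moreover, for every lifting $H$ of $g-g^*$,
\begin{equation}\label{viD}
 J'(g^*)(g-g^*)=\gamma(g^*,g-g^*)_\U-\mathcal D(H),
\end{equation}
where $\mathcal D$ is formed with the state and adjoint state of $g^*$.
\end{theorem}

\begin{proof}
Let $h=g-g^*$ and $0<r\le1$. Then $g^*+rh\in\Uad$, and \eqref{inc} gives
\[
 0\le J(g^*+rh)-J(g^*)=rJ'(g^*)h+O(r^2).
\]
This proves \eqref{vi}. Next, $\curl(\sigma\times w)=\diver(\sigma w)$ for any scalar $\sigma$, so
\[
 \Lc(0,H)=(H\cdot\nabla\theta,\ \curl\mathcal F_u(H)).
\]
By \eqref{id:curl}, identity \eqref{dual} with $(\rho,z)=(0,H)$ becomes $\mathcal D(H)=-\int_0^{T_\xi}(G,h)_\Gamma\,dt$. This is \eqref{viD}.
\end{proof}

\section{Uniqueness of the optimal solution}\label{s:unique}

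\begin{theorem}\label{th:unique}
Assume \eqref{standing}, let $\beta,\zeta\ge0$, and let $\gamma_0$ be the constant of Lemma~\ref{le:inc}. If $\gamma>\gamma_0$, there is exactly one optimal control $g^*$. It is the only element of $\Uad$ that satisfies \eqref{vi}, and
\begin{equation}\label{growth}
 J(g)\ge J(g^*)+\frac{\gamma-\gamma_0}2\|g-g^*\|_\U^2\qquad\text{for all }g\in\Uad .
\end{equation}
\end{theorem}

\begin{proof}
By Theorems~\ref{th:exist} and~\ref{th:first}, some $g^*\in\Uad$ satisfies \eqref{vi}. For any such $g^*$, estimate \eqref{inc} gives \eqref{growth}, so $g^*$ is the strict global minimizer of $J$.
\end{proof}

\section{Conclusion and future perspectives}

In the variables $(\theta,\curl\Ups(u))$, the control problem reduces to one elliptic isomorphism, one linear transport lemma and one duality identity. The friction coefficient changes only a compact term in the elliptic problem and the inner product $(\cdot,\cdot)_V$. The enstrophy reward adds only a source to the adjoint equation and a quadratic term to the remainder. This is why neither obstructs uniqueness.

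Two other questions raised in \cite{K} are untouched. For an active scalar our existence time is still local. Our constants also depend on $\alpha$, so the argument gives no information on the limit $\alpha\to0$.

\end{document}
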